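# A Shorter Convergence Proof for Decentralized Minimax Hybrid Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits DM-HSGD, the algorithm of Xian, Huang, Zhang and Huang for decentralized nonconvex-strongly-concave minimax optimization. Their main theorem gives a stochastic first-order oracle (SFO) complexity of $O(\kappa^3\epsilon^{-3})$ with linear speedup. Its proof is long, and later authors found two gaps in it. We give a short, self-contained proof with the parameters and the exact bound that Xian et al. state in their appendix. It covers a closed convex constraint set, non-identical data and nonsymmetric mixing matrices. The proof compares every error with a single scalar and then shows that this scalar cannot be dominated by the movement of the iterates. We also show that the smaller initial batch printed in their main text does not suffice.

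## 1 Introduction

Many learning tasks, from adversarial training to policy evaluation, are games between a minimizing and a maximizing player. When the data are spread over $n$ nodes that communicate only with their neighbors, the problem reads

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad f_i(x,y)=\mathbb E_{\xi\sim D_i}F_i(x,y;\xi). \tag{1}$$

Here $\mathcal Y$ is closed and convex, and $f$ is strongly concave in $y$ but may be nonconvex in $x$. The goal is a point where $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ has a small gradient.

Xian et al. [1] introduced DM-HSGD for this problem and analyzed it through twelve lemmas and more than eighty numbered displays. Two steps of that analysis fail. Their Eq. (28) uses a constant of order $1/\mu$ where order $1/L$ is needed [3, 4], and their Eq. (29) ignores the projection onto $\mathcal Y$ [2, 3]. The later proofs of the same rate that we know either change the algorithm or drop the constraint.

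Our contributions are the following.

1. We prove the main theorem of [1] in its final form (their Theorem 1 as restated in their Theorem 3), for the unchanged algorithm and with the same constants. After three elementary lemmas, the proof is a chain of four estimates. It needs no weighted Lyapunov function, no bound on the estimator errors of individual nodes, and no coupled system of inequalities.
2. We obtain their fixed-horizon theorem by substitution. Two examples show that our only departures from the printed statements are necessary. The initial batch needs the factor $\kappa$ that [1] adds in its appendix, and the fixed-horizon bound needs one more initial term when the constraint is active.

Section 2 reviews earlier analyses. Section 3 recalls the algorithm and explains the idea of the proof. Section 4 states the results and Section 5 concludes. Appendix A contains the whole proof, and Appendix B contains the two examples.

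**Table 1: Analyses with an $\epsilon^{-3}$ rate for decentralized minimax optimization**

| Analysis | Algorithm | Constraint on $y$ | Nonsymmetric $W$ |
|---|---|---|---|
| Xian et al. [1] (has gaps) | DM-HSGD | claimed | ✓ |
| DREAM [2] | large batches, repeated mixing | ✓ | × |
| DGDA-VR [3] | large batches | × | ✓ |
| VRLM [4] | extra Lagrange multipliers | ✓ | ✓ |
| DAMA [5] | family including STORM with tracking | × | × |
| This paper | DM-HSGD | ✓ | ✓ |

## 2 Related Works

### 2.1 Centralized Minimax Optimization

Lin, Jin and Jordan [6] treat gradient descent ascent as inexact descent on $\Phi$ and control the distance from $y$ to the best response. Our Lemmas 2 and 6 and our final descent step follow their pattern. SREDA [7] reaches $O(\kappa^3\epsilon^{-3})$ by variance reduction. Yang, Kiyavash and He [8] measure dual progress by the gap $\Phi(x)-f(x,y)$, which we use in Lemma 7.

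### 2.2 Decentralized Minimax Optimization

DM-HSGD combines the STORM estimator [9] with gradient tracking, as GT-HSGD [10] does for minimization.

The simplest earlier analysis we know with a constraint is that of DREAM [2], whose authors already observed that the gap $\Phi-f$ simplifies the argument of [1]. It balances four recursions in a Lyapunov function: optimization error, consensus and tracking error, local estimator error, and mean estimator error. It relies on several mixing rounds per iteration, so it does not apply to DM-HSGD. DGDA-VR [3] removes repeated mixing in the unconstrained case. VRLM [4] handles regularizers through a Lagrangian reformulation.

DAMA [5] includes STORM with gradient tracking and analyzes it by a transformed recursion in a companion paper. It treats unconstrained problems with symmetric mixing. In that setting it allows a Polyak–Łojasiewicz condition, and its leading term is independent of the spectral gap. We claim neither improvement.

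Several of our tools come from decentralized minimization. Closing a loop of estimates between norms of whole trajectories is the small-gain method, which Nedić, Olshevsky and Shi [11] applied to gradient tracking. Unrolling the tracking recursion to exploit orthogonality of the noise appears in [12, 13], and [12] uses both gains of our Lemma 1. Keeping the loss caused by a projection in a telescoping sum is in the spirit of [14]. What we add is the exchange of filters in Lemma 4, the form of Lemma 3, and the reduction to one scalar.

## 3 The Algorithm

### 3.1 Preliminaries

Node $i$ holds $z_t^{(i)}=(x_t^{(i)},y_t^{(i)})$. Capital letters collect the local vectors as $n$ columns, and a bar denotes the mean column. We write $|a|$ for the Euclidean norm. For a matrix $A$ with $n$ columns, put

$$|A|^2=\tfrac1n\|A\|_F^2,\qquad A^\perp=A-\bar A\mathbf 1^T .$$

The corresponding inner product splits as $\langle A,A'\rangle=\langle\bar A,\bar A'\rangle+\langle A^\perp,A'^\perp\rangle$.

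For a random sequence of scalars, vectors or matrices, with $t$ as the running index, define the trajectory norm by

$$\|A\|_T^2=\|A_t\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E|A_t|^2 .$$

Let $y^*(x)$ maximize $f(x,\cdot)$ over $\mathcal Y$, and let $P$ be the projection onto $\mathcal Y$. Set

$$\hat y_t=y^*(\bar x_t),\qquad \delta_t=|\bar y_t-\hat y_t|^2,\qquad \Gamma_t=\Phi(\bar x_t)-f(\bar z_t),$$

$$\Delta=\Phi(x_0)-\inf\Phi,\qquad \zeta^2=\frac1n\sum_{i=1}^n\big(|\nabla_xf_i(z_0)|^2+|\nabla_yf_i(z_0)|^2\big).$$

### 3.2 Decentralized Minimax Hybrid Stochastic Gradient Descent

**Algorithm 1 (DM-HSGD [1]).** All nodes start at $z_0=(x_0,y_0)$ with $y_0\in\mathcal Y$. The matrices $G_{-1},H_{-1},V_{-1},U_{-1}$ are zero. For $t=0,\dots,T-1$:

1. *Estimate.* At $t=0$, the vectors $g_0^{(i)}$ and $h_0^{(i)}$ average $b_0$ samples of $\nabla_xF_i(z_0;\cdot)$ and $\nabla_yF_i(z_0;\cdot)$. At $t\ge1$, node $i$ draws a sample or mini-batch $\xi=\xi_t^{(i)}$ and sets
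$$g_t^{(i)}=\nabla_xF_i(z_t^{(i)};\xi)+(1-\beta_x)\big(g_{t-1}^{(i)}-\nabla_xF_i(z_{t-1}^{(i)};\xi)\big),$$
$$h_t^{(i)}=\nabla_yF_i(z_t^{(i)};\xi)+(1-\beta_y)\big(h_{t-1}^{(i)}-\nabla_yF_i(z_{t-1}^{(i)};\xi)\big).$$
2. *Track.* $V_t=(V_{t-1}+G_t-G_{t-1})W^T$ and $U_t=(U_{t-1}+H_t-H_{t-1})W^T$.
3. *Update.* $X_{t+1}=(X_t-\eta_xV_t)W^T$, $\;Y_{t+1/2}=(Y_t+\eta_yU_t)W^T$, and $y_{t+1}^{(i)}=P(y_{t+1/2}^{(i)})$.

Since $W$ is doubly stochastic and $\mathcal Y$ is convex,

$$\bar v_t=\bar g_t,\quad \bar u_t=\bar h_t,\quad \bar x_{t+1}=\bar x_t-\eta_x\bar v_t,\quad \bar y_{t+1/2}=\bar y_t+\eta_y\bar u_t,\quad \bar y_t\in\mathcal Y. \tag{2}$$

In particular $\Gamma_t\ge0$.

### 3.3 Discussions on STORM, Gradient Tracking and Projection

The estimation, tracking and consensus errors have three sources: sampling noise, initialization, and the movement $\|Z_{t+1}-Z_t\|_T$. The movement in turn depends on these errors. We break the circle by defining $K$ as the largest of the target accuracy, $\|\bar v\|_T$, and the rescaled movement. Each error is then at most an explicit multiple of $K$. The last estimate bounds the rescaled movement by $K/\sqrt2$, so it can be dropped from the maximum.

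Two observations keep the estimates short. First, STORM and gradient tracking act on the noise as commuting linear filters. Applying the network filter first lets it act on orthogonal increments, and the remaining filter costs only a factor of 2. Second, the mean of the local projections behaves like a projection of the mean. The error is the disagreement that the projection removes, so the consensus estimate bounds it at no extra cost.

## 4 Convergence Analysis

We work under the assumptions of [1].

**Assumption 1 (Lipschitz Gradient).** Every $\nabla F_i(\cdot\,;\xi)$ is $L$-Lipschitz in $(x,y)$.

**Assumption 2 (Bounded Variance).** Samples are independent across nodes and draws. For all $z$, $\mathbb E\nabla F_i(z;\xi)=\nabla f_i(z)$ and $\mathbb E|\nabla F_i(z;\xi)-\nabla f_i(z)|^2\le\sigma^2$.

**Assumption 3 (Lower Bound).** $\inf\Phi>-\infty$.

**Assumption 4 (Spectral Gap).** $W\mathbf 1=W^T\mathbf 1=\mathbf 1$ and $\lambda=\|W-\mathbf 1\mathbf 1^T/n\|_2<1$.

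**Assumption 5 (Strongly Concave).** Every $f_i(x,\cdot)$ is $\mu$-strongly concave.

The variance bound is printed as $\sigma$ in [1] but used as $\sigma^2$. We write $\kappa=L/\mu\ge1$ and $\gamma=1-\lambda$.

**Theorem 1.** *Under Assumptions 1–5, let $\epsilon>0$ and $m=\min\{1,n\epsilon\}$. Choose positive parameters with*

$$\beta_x=\frac{\epsilon m}{20}\le1,\quad \beta_y=\frac{\epsilon m}{500\kappa^2},\quad \eta_y\le\frac{\gamma^2m}{500\kappa L},\quad \eta_x\le\frac{\eta_y}{4\kappa^2},\quad b_0\ge\frac{400\kappa}{m},\quad T\ge\frac{2}{L\eta_x\epsilon^2}. \tag{3}$$

*Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[|\nabla\Phi(\bar x_t)|^2+L^2\delta_t\big]\le\epsilon^2\big(L\Delta+\max\{\sigma^2,\,L^2\delta_0,\,2L\Gamma_0,\,m\zeta^2\}\big), \tag{4}$$

*and the right side is at most*

$$\epsilon^2\big(L\Delta+\sigma^2+L^2\delta_0+\zeta^2\big). \tag{5}$$

Expression (5) is exactly the bound in Theorems 1 and 3 of [1]. Their Theorem 3 uses the same $\beta_x,\beta_y$ and

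$$\eta_x=\frac{\gamma^2m}{15000\kappa^3L},\quad \eta_y=\frac{\gamma^2m}{1500\kappa L},\quad b_0=\frac{400\kappa}{m},\quad T=\frac{30000\kappa^3}{\gamma^2m\epsilon^2}. \tag{6}$$

These satisfy (3), also after rounding $b_0$ and $T$ up.

The stepsizes and horizon in their main text satisfy (3) too, but the batch there is $400/m$. With that batch our proof gives the same bounds with $\kappa\sigma^2$ in place of $\sigma^2$, because the size of $b_0$ is used only in (10) below. Example 1 shows that this factor $\kappa$ cannot be removed.

**Corollary 1.** *For $\epsilon\le1$ and the choice (6), a uniformly random iterate among $\bar x_0,\dots,\bar x_{T-1}$ has $\mathbb E|\nabla\Phi|^2=O(\epsilon^2)$. The total SFO cost is*

$$O\big(n(b_0+T)\big)=O\big(\gamma^{-2}\kappa^3\max\{\epsilon^{-3},\,n\epsilon^{-2}\}\big).$$

The horizon can also be prescribed instead of the accuracy.

**Theorem 2.** *Under Assumptions 1–5, let $T_0\ge n^2$ and use (6) with $\epsilon=(nT_0)^{-1/3}$, so that $T=30000\kappa^3T_0/\gamma^2$. Then*

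$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla\Phi(\bar x_t)|^2\le\frac{L\Delta+\sigma^2+\max\{L^2\delta_0,2L\Gamma_0\}}{(nT_0)^{2/3}}+\frac{\zeta^2}{T_0}.$$

*If $\nabla_yf(x_0,\hat y_0)=0$, the maximum equals $L^2\delta_0$.*

The last case is Theorem 2 of [1] as restated in their Theorem 4. That paper takes $\nabla_yf(x,y^*(x))=0$ for granted, which is correct when there is no constraint. Example 2 shows that $\Gamma_0$ cannot be omitted in general.

**Corollary 2.** *Since $1/T_0\le(nT_0)^{-2/3}$, the rate is $O((nT_0)^{-2/3})$. The speedup in $n$ is therefore linear.*

## 5 Conclusion

The main guarantee for DM-HSGD holds as stated in the appendix of [1], including the constrained case. Measuring all errors against one scalar reduces its proof to four consecutive estimates and the usual descent inequality.

## References

[1] W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.

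[2] L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024. arXiv:2212.02387.

[3] X. Zhang, G. Mancino-Ball, N. S. Aybat, Y. Xu. Jointly improving the sample and communication complexities in decentralized stochastic minimax optimization. AAAI, 2024. arXiv:2307.09421.

[4] G. Mancino-Ball, M. Khan, Y. Xu. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113.

[5] H. Cai, S. A. Alghunaim, A. H. Sayed. DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization, Part I. arXiv:2512.13920.

[6] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[7] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

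[8] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

[9] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[10] R. Xin, U. A. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.

[11] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.

[12] S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.

[13] A. Koloskova, T. Lin, S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. NeurIPS, 2021.

[14] A. Nedić, A. Ozdaglar, P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. IEEE Trans. Automat. Control, 2010.

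[15] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

# A Proof of Convergence Analysis

Dividing each $F_i$ by $L$ and multiplying both stepsizes by $L$ leaves the iterates unchanged and divides (4) and (5) by $L^2$. So we assume $L=1$ and $\mu=1/\kappa$.

By induction from Assumptions 1 and 2, all iterates have finite second moments. Hence every expectation below is finite.

## A.1 Basic Lemmas

The first two lemmas are standard. For deterministic scalars or $n\times n$ matrices $Q_0,Q_1,\dots$, write $(A*Q)_t=\sum_{j=0}^tA_{t-j}Q_j$.

**Lemma 1.** *(a) $\|A*Q\|_T\le\|A\|_T\sum_j\|Q_j\|_2$.*

*(b) If $A$ is a martingale difference sequence, then $\|A*Q\|_T^2\le\|A\|_T^2\sum_j\|Q_j\|_2^2$.*

*Proof.* Delaying a sequence does not increase its norm, so the $j$-th summand has norm at most $\|A\|_T\|Q_j\|_2$. Part (a) is the triangle inequality. In (b) the summands are orthogonal. ∎

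**Lemma 2.** *(a) $y^*$ is $\kappa$-Lipschitz.*

*(b) $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\Phi(x+s)\le\Phi(x)+\langle\nabla\Phi(x),s\rangle+\frac32\kappa|s|^2$.*

*(c) For $0<\eta<1$, the map $y\mapsto y+\eta\nabla_yf(x,y)$ is $(1-\eta/\kappa)$-Lipschitz.*

*Proof.* Let $y=y^*(x)$ and $y'=y^*(x+s)$. Strong concavity and the two optimality conditions give

$$\mu|y'-y|^2\le\langle\nabla_yf(x,y)-\nabla_yf(x,y'),y'-y\rangle\le\langle\nabla_yf(x+s,y')-\nabla_yf(x,y'),y'-y\rangle\le|s||y'-y|.$$

This is (a). Next,

$$f(x+s,y)-f(x,y)\le\Phi(x+s)-\Phi(x)\le f(x+s,y')-f(x,y').$$

By smoothness and (a), both outer terms are within $(\kappa+\frac12)|s|^2$ of $\langle\nabla_xf(x,y),s\rangle$. This gives (b).

The map in (c) is the gradient of $\psi=\frac12|\cdot|^2+\eta f(x,\cdot)$. With $c=1-\eta/\kappa$, both $\psi$ and $\frac c2|\cdot|^2-\psi$ are convex. Any such differentiable function has a $c$-Lipschitz gradient [15, Theorem 2.1.5]. ∎

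The third lemma handles the constraint. Put $\pi_t=|Y_{t+1/2}^\perp|^2-|Y_{t+1}^\perp|^2$.

**Lemma 3.** *For any $w$, the vector $q=\bar y_{t+1}-P(w)$ satisfies*

$$2|q|^2\le2\langle\bar y_{t+1/2}-w,q\rangle+\pi_t, \tag{7}$$

$$|q|^2\le|\bar y_{t+1/2}-w|^2+\pi_t. \tag{8}$$

*Moreover $\pi_t\ge0$.*

*Proof.* A projection onto a closed convex set satisfies $|P(a)-P(w)|^2\le\langle a-w,P(a)-P(w)\rangle$. Average this over the columns $a$ of $Y_{t+1/2}$ and split off the means:

$$|q|^2+|Y_{t+1}^\perp|^2\le\langle\bar y_{t+1/2}-w,q\rangle+\langle Y_{t+1/2}^\perp,Y_{t+1}^\perp\rangle .$$

Applying $2\langle a,b\rangle\le|a|^2+|b|^2$ to the last term gives (7). Applying it again gives (8). The choice $w=\bar y_{t+1/2}$ shows $\pi_t\ge0$. ∎

## A.2 Important Conclusions

Let $\tau=m/(500\kappa^2)$ and $\alpha=\eta_y/\kappa$. Conditions (3) give

$$\beta_y=\epsilon\tau,\quad \beta_x=25\kappa^2\epsilon\tau,\quad \kappa^2\tau=\frac{\min\{1,n\epsilon\}}{500},\quad 4\kappa\eta_x\le\alpha\le\gamma^2\tau,\quad \frac1T\le\frac{\eta_x\epsilon^2}2\le\frac{\alpha\epsilon^2}{8\kappa}. \tag{9}$$

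Define

$$S^2=\epsilon^2\max\{\sigma^2,\delta_0,2\Gamma_0,m\zeta^2\},\qquad D=\|Z_{t+1}-Z_t\|_T,\qquad \boxed{K=\max\Big\{S,\ \|\bar v\|_T,\ \frac{D}{\sqrt\gamma\,\tau}\Big\}.}$$

From (9), $S\le K$ and $b_0\ge400\kappa/m$, the initial data satisfy

$$\frac{\sigma^2}{b_0T}\le\tau^2K^2,\qquad \frac{\zeta^2}{T}\le\frac{K^2}{4000\kappa^3}\le\Big(\frac{0.016K}{\kappa}\Big)^2,\qquad \frac{\delta_0}{\alpha T}\le\frac{K^2}8,\qquad \frac{\Gamma_0}T\le\frac{\eta_xK^2}4. \tag{10}$$

Let $\nabla_t^x$ and $\nabla_t^y$ have columns $\nabla_xf_i(z_t^{(i)})$ and $\nabla_yf_i(z_t^{(i)})$. Put $E_t^x=G_t-\nabla_t^x$ and $E_t^y=H_t-\nabla_t^y$. All four matrices are zero at $t=-1$.

**Lemma 4 (estimators and trackers).**

$$\|\bar E^x\|_T\le0.242K,\qquad \|\bar E^y\|_T\le\frac{0.1K}\kappa,\qquad \sqrt\gamma\,\|V^\perp\|_T\le0.16K,\qquad \sqrt\gamma\,\|U^\perp\|_T\le\frac{0.03K}\kappa .$$

*Proof.* We treat the $y$ block and drop its label. The same derivation gives (11)–(13) for the $x$ block, with $\beta_x$ and $V$.

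Set $M_t=E_t-(1-\beta)E_{t-1}$. For $t\ge1$, its $i$-th column is

$$\beta\,\nu(z_t^{(i)})+(1-\beta)\big(\nu(z_t^{(i)})-\nu(z_{t-1}^{(i)})\big),\qquad \nu(z)=\nabla_yF_i(z;\xi_t^{(i)})-\nabla_yf_i(z).$$

Given the past, the columns of $M_t$ are independent and centered. The same holds for $M_0=E_0$. For fixed $z,z'$ we have $\mathbb E|\nu(z)|^2\le\sigma^2$. We also have $\mathbb E|\nu(z)-\nu(z')|^2\le|z-z'|^2$, since a variance is at most the second moment. Hence

$$\|M\|_T^2\le\frac{\sigma^2}{b_0T}+(\beta\sigma+D)^2. \tag{11}$$

Now $E=M*((1-\beta)^j)_j$, and independence gives $\|\bar M\|_T^2=\|M\|_T^2/n$. By Lemma 1(b),

$$\|\bar E\|_T\le\|M\|_T/\sqrt{n\beta}. \tag{12}$$

For the tracker, let $B=W^T-\mathbf 1\mathbf 1^T/n$ and $Q_j=B^{j+1}$. Both $\sum_j\|Q_j\|_2$ and $\sum_j\|Q_j\|_2^2$ are at most $1/\gamma$. The increments $E_t-E_{t-1}=M_t-\beta E_{t-1}$ form the sequence $M*k$, where

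$$k=(1,\,-\beta,\,-\beta(1-\beta),\,-\beta(1-\beta)^2,\dots),\qquad \textstyle\sum_j|k_j|=2 .$$

Unroll $U_t^\perp=(U_{t-1}^\perp+H_t-H_{t-1})B$. The scalar filter $k$ commutes with $Q$, so

$$U^\perp=(\nabla_t-\nabla_{t-1})_t*Q+(M*Q)*k .$$

In the first term, the input at $t=0$ has norm at most $\zeta$ and contributes at most $\zeta/\sqrt{\gamma T}$. The later inputs contribute at most $D/\gamma$, by smoothness and Lemma 1(a). The second term has norm at most $2\|M\|_T/\sqrt\gamma$, by Lemma 1(a) for $k$ and Lemma 1(b) for $Q$. Therefore

$$\sqrt\gamma\,\|U^\perp\|_T\le\frac\zeta{\sqrt T}+\frac D{\sqrt\gamma}+2\|M\|_T. \tag{13}$$

It remains to insert the numbers. By (9)–(11), $\epsilon\sigma\le K$ and $D\le\sqrt\gamma\,\tau K$,

$$\|M^y\|_T\le\sqrt5\,\tau K,\qquad \|M^x\|_T\le27\kappa^2\tau K .$$

The right side of (12) is thus at most $\sqrt{5/500}\,K/\kappa$ for $y$, and at most $27K/(5\sqrt{500})$ for $x$. The right side of (13) is at most $\big(0.016+\frac{1+2\sqrt5}{500}\big)K/\kappa$ for $y$, and at most $\big(0.016+\frac{55}{500}\big)K$ for $x$. ∎

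Write $e_t^x=\bar v_t-\nabla_xf(\bar z_t)$, $\;e_t^y=\bar u_t-\nabla_yf(\bar z_t)$ and $\Pi=\frac1T\sum_{t<T}\mathbb E\pi_t$.

**Lemma 5 (consensus).**

$$\|Z_t^\perp\|_T\le\|Z_{t+1}^\perp\|_T\le0.05\sqrt\gamma\,\tau K,\qquad \Pi\le\Big(\frac{0.03\,\alpha K}\gamma\Big)^2,\qquad \|e^x\|_T\le\frac K4,\qquad \|e^y\|_T\le\frac{0.101K}\kappa .$$

*Proof.* By convexity of the square and $\lambda+\gamma=1$,

$$|Y_{t+1}^\perp|^2+\pi_t=|Y_{t+1/2}^\perp|^2\le\big(\lambda|Y_t^\perp|+\eta_y|U_t^\perp|\big)^2\le\lambda|Y_t^\perp|^2+\frac{\eta_y^2}\gamma|U_t^\perp|^2 .$$

Since $Y_0^\perp=0$, we have $\|Y_t^\perp\|_T\le\|Y_{t+1}^\perp\|_T$. The same statements hold for $X$, with $\eta_x$ and $V$ and without $\pi_t$. Averaging over $t$ and using Lemma 4 gives

$$\gamma\|Y_{t+1}^\perp\|_T^2+\Pi\le(0.03\,\alpha K/\gamma)^2,\qquad \gamma\|X_{t+1}^\perp\|_T^2\le(0.04\,\alpha K/\gamma)^2 .$$

As $\Pi\ge0$ and $\alpha/\gamma\le\gamma\tau$, the first two claims follow.

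By (2) and smoothness, $|e_t|\le|\bar E_t|+|Z_t^\perp|$ in each block. Since $\|Z^\perp\|_T\le10^{-4}K/\kappa$, Lemma 4 gives the last two claims. ∎

From now on let $s_t=\bar x_{t+1}-\bar x_t=-\eta_x\bar v_t$ and $d_t=\bar y_{t+1}-\bar y_t$. By (9), $\kappa|s_t|\le\alpha|\bar v_t|/4$ and $\eta_y\le1/500$.

**Lemma 6 (distance to the best response).** $\|\sqrt\delta\|_T\le K/2$.

*Proof.* Take $w=\hat y_{t+1}+\eta_y\nabla_yf(\bar x_{t+1},\hat y_{t+1})$. Optimality of $\hat y_{t+1}$ means $P(w)=\hat y_{t+1}$. By Lemma 2(c) at $\bar x_t$, then Lemma 2(a) and $\eta_y=\alpha\kappa$,

$$\begin{aligned}|\bar y_{t+1/2}-w|&\le(1-\alpha)|\bar y_t-\hat y_{t+1}|+\eta_y|s_t|+\eta_y|e_t^y|\\&\le(1-\alpha)\sqrt{\delta_t}+\kappa|s_t|+\alpha\kappa|e_t^y| .\end{aligned}$$

So (8) and convexity of the square give

$$\delta_{t+1}\le(1-\alpha)\delta_t+\alpha\big(\tfrac14|\bar v_t|+\kappa|e_t^y|\big)^2+\pi_t .$$

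Average over $t$ and divide by $\alpha$. By (10), Lemma 5 and $\alpha\le\gamma^2$,

$$\|\sqrt\delta\|_T^2\le\frac{\delta_0}{\alpha T}+\big(\tfrac14\|\bar v\|_T+\kappa\|e^y\|_T\big)^2+\frac\Pi\alpha\le\big(0.125+0.351^2+0.03^2\big)K^2\le\frac{K^2}4. \qquad∎$$

**Lemma 7 (movement).** $D^2\le\frac12\gamma\tau^2K^2$. *Consequently $K=\max\{S,\|\bar v\|_T\}$.*

*Proof.* Inequality (7) with $w=\bar y_t\in\mathcal Y$ reads $2|d_t|^2\le2\eta_y\langle\bar u_t,d_t\rangle+\pi_t$. Since $2\eta_y\langle e_t^y,d_t\rangle\le\eta_y^2|e_t^y|^2+|d_t|^2$,

$$|d_t|^2\le2\eta_y\langle\nabla_yf(\bar z_t),d_t\rangle+\eta_y^2|e_t^y|^2+\pi_t .$$

Lemma 2(b), smoothness of $f$, and $|\nabla\Phi(\bar x_t)-\nabla_xf(\bar z_t)|\le\sqrt{\delta_t}$ give

$$\langle\nabla_yf(\bar z_t),d_t\rangle\le\Gamma_t-\Gamma_{t+1}+\sqrt{\delta_t}\,|s_t|+2\kappa|s_t|^2+\tfrac12|d_t|^2 .$$

Combine the two and average over $t$, using $\Gamma_T\ge0$, (10) and Lemma 6. Then use Lemma 5, $2\eta_x\eta_y\le\alpha^2/2$ and $2\kappa\eta_x\le0.001$:

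$$\begin{aligned}(1-\eta_y)\|d\|_T^2&\le2\eta_x\eta_y\big(\tfrac14+\tfrac12+2\kappa\eta_x\big)K^2+\eta_y^2\|e^y\|_T^2+\Pi\\&\le\big(0.376+0.101^2+0.03^2\big)(\alpha K/\gamma)^2 .\end{aligned}$$

As $\eta_y\le1/500$ and $\alpha/\gamma\le\gamma\tau$, we get $\|d\|_T^2\le0.4\,\gamma\tau^2K^2$. With Lemma 5,

$$D^2=\|s\|_T^2+\|d\|_T^2+\|Z_{t+1}^\perp-Z_t^\perp\|_T^2\le\big(\tfrac1{16}+0.4+0.1^2\big)\gamma\tau^2K^2\le\tfrac12\gamma\tau^2K^2 .$$

The third entry in the definition of $K$ is therefore at most $K/\sqrt2$. Since $K$ is finite, that entry can be removed from the maximum. ∎

## A.3 Proof for Main Theorems

**Proof of Theorem 1.** Lemma 2(b) and the identity $2\langle a,v\rangle=|a|^2+|v|^2-|a-v|^2$ give

$$|\nabla\Phi(\bar x_t)|^2+(1-3\kappa\eta_x)|\bar v_t|^2\le\frac2{\eta_x}\big(\Phi(\bar x_t)-\Phi(\bar x_{t+1})\big)+|\bar v_t-\nabla\Phi(\bar x_t)|^2 .$$

By Lemmas 5 and 6,

$$\|\bar v_t-\nabla\Phi(\bar x_t)\|_T\le\|e^x\|_T+\|\sqrt\delta\|_T\le\tfrac34K .$$

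Average the first inequality over $t$, add $\|\sqrt\delta\|_T^2\le K^2/4$, and apply Lemma 7:

$$\|\nabla\Phi(\bar x_t)\|_T^2+\|\sqrt\delta\|_T^2+(1-3\kappa\eta_x)\|\bar v\|_T^2\le\epsilon^2\Delta+\tfrac{13}{16}\big(S^2+\|\bar v\|_T^2\big).$$

Since $1-3\kappa\eta_x\ge\frac{13}{16}$, the terms in $\bar v$ drop out and (4) follows.

Finally, concavity gives $2\Gamma_0\le2\langle\nabla_yf(z_0),\hat y_0-y_0\rangle\le\zeta^2+\delta_0$. Together with $m\le1$, this proves (5). ∎

**Proof of Theorem 2.** Here $n\epsilon\le1$, so $m=n\epsilon$ and $m\epsilon^2=1/T_0$. Substitute these in (4). If $\nabla_yf(x_0,\hat y_0)=0$, smoothness gives $2\Gamma_0\le\delta_0$. ∎

# B Necessity of the Two Corrections

Appendix A does not use this section. Both examples have $n=L=\sigma=1$, scalar $x$ and $y$, $z_0=0$, and $\xi$ uniform on $\{\pm1\}$. We fix $\kappa$ and let $\epsilon\to0$. The stepsizes are then fixed multiples of $\epsilon$, the weights $\beta$ are fixed multiples of $\epsilon^2$, and $T=\Theta(\epsilon^{-3})$.

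In each example, $x_t$ is the first coordinate of a system

$$\theta_{t+1}=(I+\epsilon A)\theta_t+\epsilon rE_t,\qquad \theta_0=0,\qquad E_t=(1-\beta)E_{t-1}+M_t .$$

Here $M$ is a martingale difference sequence, and $A$ and $r$ are fixed. The eigenvalues of $A$ have negative real parts, and $-A^{-1}r$ has first coordinate $-2$.

The response to $M_s$ after $j$ steps is

$$-\big((1-\beta)^jI-(I+\epsilon A)^j\big)\big(A+\tfrac\beta\epsilon I\big)^{-1}r\,M_s .$$

We have $\sum_j\|(I+\epsilon A)^j\|_2^2=O(1/\epsilon)=o(1/\beta)$ and $\beta T\to\infty$. Orthogonality of the $M_s$ therefore gives

$$\|x\|_T^2\ge\frac{2-o(1)}{\beta T}\sum_{s\le T/2}\mathbb EM_s^2. \tag{14}$$

**Example 1 (the batch $400/m$ is too small).** Let $\mathcal Y=\mathbb R$, $\kappa\ge2$, and

$$F=\tfrac12xy-\frac{y^2}{2\kappa}+\xi y .$$

Then $\Phi(x)=\kappa x^2/8$, and (5) equals $\epsilon^2$. The iteration is

$$x_{t+1}=x_t-\eta_xy_t/2,\qquad y_{t+1}=y_t+\eta_y(x_t/2-y_t/\kappa+E_t^y),$$

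which has the form above with $\mathbb EM_0^2=1/b_0$. The main text of [1] sets $b_0=400/\epsilon$ and $T=4000\kappa^3/\epsilon^3$, so $\beta_yTb_0=3200\kappa/\epsilon^2$. By (14),

$$\|\nabla\Phi(x_t)\|_T^2\ge(1-o(1))\frac{\kappa\epsilon^2}{25600}.$$

This exceeds $\epsilon^2$ when $\kappa>25600$ and $\epsilon$ is small.

**Example 2 ($\Gamma_0$ is needed in Theorem 2).** Let $\mathcal Y=[0,1]$, $T_0=\epsilon^{-3}$, and

$$F=\tfrac14(x^2-y^2)+\epsilon^{-1/2}y+\tfrac14\xi\sin x\sin y .$$

Then $\kappa=2$, $\nabla\Phi(x)=x/2$, $\Delta=0$, $\delta_0=1$ and $\zeta^2=1/\epsilon$. Without $\Gamma_0$, the bound would be $3\epsilon^2$. The iteration $x_{t+1}=x_t-\eta_x(x_t/2+E_t^x)$ has the form above.

Let $N=\lfloor\sqrt\epsilon/\eta_y\rfloor=\Theta(\epsilon^{-1/2})$. In both blocks $|M_t|\le1$, so $\mathbb E|E_t|\le\sqrt{t+1}$. Compare $y_t$ with the path $t\eta_y\epsilon^{-1/2}$, which stays in $\mathcal Y$ for $t\le N$. Since $P$ is nonexpansive,

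$$\mathbb E|x_N|+\mathbb E\big|y_N-N\eta_y\epsilon^{-1/2}\big|=O(\epsilon N^{3/2})\to0 .$$

Thus $(x_N,y_N)\to(0,1)$ in mean, and $\phi_t=\cos x_t\sin y_t$ satisfies $\mathbb E\phi_N^2\to\sin^21$.

Also $\phi_0=0$ and $4|M_t^x|=|\phi_t-(1-\beta_x)\phi_{t-1}|$ for $t\ge1$. By Cauchy–Schwarz, $\phi_N^2\le16N\sum_{t\le N}|M_t^x|^2$. The sum in (14) is therefore $\Omega(\epsilon^{1/2})$, and

$$\|\nabla\Phi(x_t)\|_T^2=\Omega(\epsilon^{3/2}),$$

which exceeds $3\epsilon^2$ for small $\epsilon$.
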